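# A SHARP THRESHOLD FOR THE NUMBER OF EVALUATIONS IN PARTIALLY SEPARABLE CONVEX BOUND CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of $m$ convex element functions over a bounded box in $\Re^n$. Each element involves a bounded number of variables, each variable occurs in a bounded number of elements, this structure is known, and an evaluation returns the element values separately. If every element is a $\Lambda$-Lipschitz function of at most two normalized linear combinations of the variables, then $O(\log^4(2m\Lambda/\epsilon))$ evaluations give accuracy $\epsilon$, without any assumption on smoothness or conditioning. The algorithm solves logarithmically many linear programs of nearly linear size. With three variables per element no polylogarithmic bound exists. Every method, even a randomized one that receives all derivatives, needs more than $n^{1/25}$ evaluations to reach accuracy $1/n$ on some smooth strongly convex problems with condition number at most $n^7$.

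## 1. Introduction

We are concerned with the problem

$$\text{minimize}\quad f(x)=\sum_{e=1}^m\phi_e(A_ex) \tag{1.1}$$

$$\text{subject to}\quad x\in\Omega=\{x\in\Re^n:\ l\le x\le u\}, \tag{1.2}$$

where $n$ is large, the bounds are finite and the element functions $\phi_e$ are convex. The matrices $A_e$ are known, and the components of $A_ex$ are called the internal variables of element $e$. This is the partially separable form of Griewank and Toint [9]. One *evaluation* at a point $x\in\Omega$ returns the $m$ numbers $\phi_e(A_ex)$. The optimal value is denoted by $f^*$.

Large problems with bounds are usually treated in one of two ways. Limited memory methods, such as the subspace method of Ni and Yuan [18], use only $f$ and its gradient. LANCELOT [6] uses the elements and solves a subproblem in each iteration. Ni and Yuan end their paper by pointing to the slow convergence of projected gradient steps as the thing to be overcome. This raises a basic question. If the structure is fully used and subproblems are allowed, can the number of evaluations be made almost independent of the size and the conditioning of the problem?

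For quadratic functions it can, because a sparse Hessian is determined by a few gradient differences [7]; see [2], [13] for recent work on recovering structured matrices. For general convex elements the known bounds are much larger. Cutting plane methods need $O(n\log(1/\epsilon))$ gradients for relative accuracy $\epsilon$ [16]. Dong, Jiang, Lee, Padmanabhan and Ye [8] need only a nearly linear number of calls to single elements, but the calls are sequential, so the resulting bound on evaluations is still nearly linear in $n$. Interior point methods take about $\sqrt n$ iterations [17], or $n^{1/3}$ for M-matrix quadratics [19], and require explicit barriers. Elements with one internal variable are treated in [11], with bounds that depend on $n$ and on subdeterminants, and in [12] under growth conditions.

The classical lower bounds do not settle the question either. Those that apply to arbitrary smooth methods [3], [16] hide a chain of variables by an unknown rotation, and this destroys the sparsity.

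We show that the answer depends on the number of internal variables, and that it changes between two and three. Suppose that each element involves a bounded number of variables and each variable occurs in a bounded number of elements.

- For Lipschitz elements with at most two internal variables, polylogarithmically many evaluations suffice (Theorem 3.2).
- For elements with three variables, every method needs a power of $n$ in the worst case. This holds for $C^\infty$ problems whose condition number and inverse accuracy are polynomial in $n$ (Theorem 4.1). It covers limited memory, partitioned quasi-Newton and Newton methods alike, whatever storage and subproblems they use.

Both cases occur on the standard triangulation of a rectangle, the setting of the torsion and journal bearing tests in [18]. Suppose an energy consists of convex Lipschitz functions of the gradient on each triangle and of single nodal values. Then the first result applies. This includes obstacle problems for minimal surfaces, the $p$-Laplacian and total variation. If a triangle may carry any convex function of its three nodal values, a power of $n$ is needed (Corollary 4.5). To our knowledge, neither a polylogarithmic bound for two internal variables nor a polynomial lower bound for elements of bounded size was known.

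Several ingredients come from earlier work. Inner linearization is classical [5], refinement by relative approximation of a nonnegative remainder is used in [1], [12], and Lemma 2.1 is a form of the approximation sets of [10]. The lower bound reveals information stage by stage as in [15]. It stores information in planar convex curves, as is done in [4], and it uses the polynomial set systems of [14] together with parity secret sharing. The new steps are the planar estimate of Lemma 2.2 with the update (2.6), and the control of error growth in Lemma 4.3.

Section 2 describes the algorithm and Section 3 bounds its cost. The hard problems are constructed in Section 4.

## 2. Algorithm

In this section and the next, arithmetic is exact and the following assumptions hold.

(A1) $A_e\in\Re^{2\times n}$, where a row may be zero. It is scaled so that $\Omega_e=A_e\Omega$ has diameter at most 1 in the maximum norm.

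(A2) $\phi_e$ is convex on $\Omega_e$, and $|\phi_e(s)-\phi_e(t)|\le\Lambda\|s-t\|_1$ there, with $\Lambda$ known.

(A3) The elements are divided into $\chi$ classes, and two elements of one class have no variable in common.

If each element involves at most $k_1$ variables and each variable occurs in at most $k_2$ elements, greedy colouring gives $\chi\le k_1k_2$. Given arbitrary points $t_e\in\Omega_e$, one for each element, their preimages can be merged into one point of $\Omega$ for each class. Hence all the values $\phi_e(t_e)$ are obtained from $\chi$ evaluations.

For a required accuracy $0<\epsilon\le\Lambda$ we put

$$\eta=\frac{\epsilon}{4m},\qquad L=\log\frac{2m\Lambda}{\epsilon}.$$

**2.1. Lower bounds for the objective.** Call an affine function on $\Re^2$ *moderate* if its gradient lies in $[-\Lambda,\Lambda]^2$. At iteration $k$ the algorithm holds a point $x_k\in\Omega$ and moderate functions $a_e$ with $a_e\le\phi_e$ on $\Omega_e$. Define

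$$\beta_k=\min_{x\in\Omega}\sum_e a_e(A_ex),\qquad G_k=f(x_k)-\beta_k. \tag{2.1}$$

Then $\beta_k\le f^*$, so $f(x_k)-f^*\le G_k$. We write

$$c_e=A_ex_k,\qquad D_e=\phi_e-a_e .$$

The remainder $D_e$ is convex, nonnegative and $2\Lambda$-Lipschitz in the 1-norm. Since $\sum_eD_e(c_e)\le G_k$, we have

$$0\le D_e\le G_k+4\Lambda\quad\text{on }\Omega_e. \tag{2.2}$$

**2.2. Choice of sample points.** On a segment, the remainder can be approximated with a fixed relative error from few values.

**Lemma 2.1.** *Suppose $G_k\le3m\Lambda$, and let $S\subset\Omega_e$ be a segment parallel to a coordinate axis. With $O(L^2)$ values of $\phi_e$ one can find $O(L)$ nodes in $S$ such that every affine function $w$ with $w\le D_e$ at the nodes satisfies*

$$w\le\tfrac54D_e+\eta\quad\text{on }S. \tag{2.3}$$

*Proof.* Take a uniform grid on $S$ that includes the end points, has spacing at most $\eta/(8\Lambda)$, and has $O(\Lambda/\eta)$ points. The piecewise linear interpolant $\bar D$ of $D_e$ on this grid satisfies $\bar D\le D_e+\eta/4$. The grid values form a convex sequence, so bisection on the sign of their differences finds the least one with $O(L)$ values. Make that grid point a node. To its right the sequence is nondecreasing.

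Starting from a node $s$, find by bisection the last grid point $s'$ with

$$D_e(s')\le\tfrac54D_e(s)+\tfrac12\eta .$$

Make $s'$ a node. If there is a next grid point $s''$, make it a node too and continue from $s''$. Since $D_e(s'')+2\eta>\frac54(D_e(s)+2\eta)$, it follows from (2.2) that there are $O(L)$ such steps. Treat the left side in the same way.

On $[s,s']$ we have $w\le D_e(s')\le\frac54\bar D+\frac12\eta$, and on $[s',s'']$ we have $w\le\bar D$. Both inequalities imply (2.3). □

In the plane we sample along concentric squares. Let $r_j=(3/4)^j$ for $j=0,\dots,J$, where $J=O(L)$ is the first index with $r_J\le\eta/(8\Lambda)$. Apply Lemma 2.1 to each nonempty intersection of $\Omega_e$ with a side of one of the squares $\{t:\|t-c_e\|_\infty=r_j\}$. Let $\mathcal N_e$ consist of all the resulting nodes together with $c_e$. This set has $O(L^2)$ points and costs $O(L^3)$ values of $\phi_e$. Define

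$$\mathcal B_e=\{b:\ b\text{ is a moderate affine function and } b\le\phi_e\text{ on }\mathcal N_e\}.$$

Between the squares, a member of $\mathcal B_e$ may lie far above $\phi_e$. The next lemma controls it after a contraction towards $c_e$. It is essential that the contraction factor is the same for all elements.

**Lemma 2.2.** *Let $b\in\mathcal B_e$ and $w=b-a_e$. Then for all $t\in\Omega_e$,*

$$w\left(\tfrac34t+\tfrac14c_e\right)\le\tfrac54\left[\tfrac34D_e(t)+\tfrac14D_e(c_e)\right]+\eta. \tag{2.4}$$

*Proof.* Let $r=\|t-c_e\|_\infty\le1$. Suppose first that $\frac34r<r_J$. Both $w$ and $D_e$ are $4\Lambda$-Lipschitz in the maximum norm, and $w(c_e)\le D_e(c_e)$. Hence

$$w\left(\tfrac34t+\tfrac14c_e\right)\le D_e(c_e)+\tfrac12\eta\le\tfrac34D_e(t)+\tfrac14D_e(c_e)+\eta ,$$

and (2.4) follows because $D_e\ge0$.

Otherwise let $j$ be the least index with $r_j\le r$. Then $j<J$ and $r_{j+1}\le\frac34r\le r_j$. Consider the affine function of one variable

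$$\psi(\alpha)=w(c_e+\alpha(t-c_e))-\tfrac54\left[\alpha D_e(t)+(1-\alpha)D_e(c_e)\right]-\eta .$$

For $\alpha=r_j/r$ and $\alpha=r_{j+1}/r$, the point $c_e+\alpha(t-c_e)$ lies in $\Omega_e$ and on one of the squares. By (2.3) and the convexity of $D_e$, we have $\psi(\alpha)\le0$ at both values. Since $\frac34$ lies between them, $\psi(\frac34)\le0$. □

**2.3. The concentric squares algorithm.** The subproblem is

$$v_k=\max_{b_e\in\mathcal B_e}\ \min_{x\in\Omega}\ \sum_eb_e(A_ex).$$

The inner minimum separates by coordinates, so this is a linear program with $n+3m$ variables and $O(n+mL^2)$ constraints. It is feasible because $a_e\in\mathcal B_e$, and its value is at most $f(x_k)$. By duality it yields functions $b_e\in\mathcal B_e$ and a point $x_{k+1}\in\Omega$ such that

$$\sum_eb'_e(A_ex_{k+1})\le v_k\le\sum_eb_e(A_ex)\qquad\text{for all }b'_e\in\mathcal B_e,\ x\in\Omega. \tag{2.5}$$

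**Algorithm 2.3.**

*Step 0.* Choose $x_0\in\Omega$. Let $a_e$ be the constant $\phi_e(A_ex_0)-2\Lambda$, and set $k=0$.

*Step 1.* Compute $G_k$ from (2.1). Stop if $G_k\le\epsilon$.

*Step 2.* Construct the sets $\mathcal N_e$, running the searches of all elements simultaneously.

*Step 3.* Solve the subproblem to obtain $b_e$ and $x_{k+1}$ satisfying (2.5).

*Step 4.* Replace each $a_e$ by

$$a_e^+(t)=a_e(t)+\tfrac{16}{15}\left[(b_e-a_e)\left(\tfrac34t+\tfrac14c_e\right)-\eta\right]-\tfrac13D_e(c_e). \tag{2.6}$$

Discard the nodes, increase $k$ by one and return to Step 1.

*Remark.* Only $n+3m$ numbers are carried from one iteration to the next, and $f$ is evaluated only at feasible points.

## 3. Convergence analysis

We first show that each iteration divides the gap by three, up to a small additive term.

**Lemma 3.1.** *Suppose $G_k\le3m\Lambda$. Then the functions $a_e^+$ are moderate, $a_e^+\le\phi_e$ on $\Omega_e$, and*

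$$G_{k+1}\le\tfrac13G_k+\tfrac{16}{15}m\eta. \tag{3.1}$$

*Proof.* The gradient of $a_e^+$ is $\frac15\nabla a_e+\frac45\nabla b_e$, so $a_e^+$ is moderate. Multiplying (2.4) by $\frac{16}{15}$ gives $a_e^+-a_e\le D_e$, that is, $a_e^+\le\phi_e$.

The function $t\mapsto\min_{s\in\Omega_e}\{\phi_e(s)+\Lambda\|t-s\|_1\}$ is a convex $\Lambda$-Lipschitz extension of $\phi_e$ to $\Re^2$. Hence $\phi_e$ has a moderate supporting function $b'_e$ at $A_ex_{k+1}$. This function belongs to $\mathcal B_e$, so (2.5) gives

$$\beta_k\le f(x_{k+1})\le v_k. \tag{3.2}$$

Now put

$$\bar a(x)=\sum_ea_e(A_ex)-\beta_k,\qquad \bar b(x)=\sum_eb_e(A_ex)-\beta_k .$$

On $\Omega$ we have $\bar a\ge0$ and $\bar b\ge v_k-\beta_k\ge0$. Also $\sum_eD_e(c_e)=G_k-\bar a(x_k)$. Summing (2.6), we find for $x\in\Omega$ that

$$\begin{aligned}\sum_ea_e^+(A_ex)-\beta_k&=\tfrac15\bar a(x)+\tfrac1{15}\bar a(x_k)+\tfrac45\bar b(x)+\tfrac4{15}\bar b(x_k)-\tfrac13G_k-\tfrac{16}{15}m\eta\\&\ge v_k-\beta_k-\tfrac13G_k-\tfrac{16}{15}m\eta .\end{aligned}$$

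Thus $\beta_{k+1}\ge v_k-\frac13G_k-\frac{16}{15}m\eta$. Together with (3.2), this proves (3.1). □

**Theorem 3.2.** *Let* (A1)–(A3) *hold and let $0<\epsilon\le\Lambda$. Algorithm* 2.3 *stops after $O(L)$ iterations at a point $x_k\in\Omega$ with $f(x_k)\le f^*+\epsilon$. It uses*

$$O\left(\chi\log^4\frac{2m\Lambda}{\epsilon}\right)$$

*evaluations and keeps $O(L^2)$ nodes per element. The implied constants are absolute.*

*Proof.* By (A1) and (A2), the initial functions $a_e$ are moderate minorants, and $G_0=2m\Lambda$. Induction with Lemma 3.1 gives

$$G_k\le3^{-k}\cdot2m\Lambda+\tfrac85m\eta=3^{-k}\cdot2m\Lambda+\tfrac25\epsilon\le3m\Lambda .$$

So the lemmas apply at every iteration, and $G_k\le\epsilon$ for some $k=O(L)$. In one iteration each element asks for $O(L^3)$ values. By (A3), one request from every element is served by $\chi$ evaluations. □

## 4. Worst-case test problems

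For the lower bound we give the method more information. In one *extended evaluation* it chooses a separate point for each element, feasible or not, and receives the value and all derivatives of that element at that point. Computation and storage are unrestricted.

**Theorem 4.1.** *For arbitrarily large $n$ there are a box $\Omega\subset[-2,2]^n$ and a family of functions* (1.1), *all with the same matrices $A_e$, that have the following properties.*

(i) *Each element is a convex $C^\infty$ function of at most three variables, with gradient bounded on $\Omega$ by an absolute constant. Each variable occurs in at most 22 elements.*

(ii) *$n^{-3}I\preceq\nabla^2f(x)\preceq n^4I$ for all $x$.*

(iii) *For every randomized method that uses at most $n^{1/25}$ extended evaluations, there is a member of the family on which the probability of returning $x\in\Omega$ with $f(x)\le f^*+1/n$ is less than $1/4$.*

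An accurate solution will have to follow a hidden path through $T$ layers. The next step of the path is stored in elements that we call locks, and it is hard to read without knowing the present position.

Let $\lambda$ be a sufficiently large integer and put

$$N=2^\lambda,\quad q=N^3,\quad\nu=9\lambda,\quad R=\lfloor\sqrt N/\lambda\rfloor,\quad T=(R+1)\nu+1,\quad K=9N^2T. \tag{4.1}$$

Then $T\le10\sqrt N$ and $K\le q$. The dimension $n$ is determined in Section 4.2, and we set $\tau=n^{-3}$.

**4.1. Locks.** Let $\Delta=\pi/N$. For a *key* $\theta\in\{1,\dots,N\}$ and a bit $b$, let $v_{\theta,b}\in\Re^2$ be the unit vector with angle $(2\theta+b)\Delta$. A lock holds $N$ hidden bits $c(1),\dots,c(N)$. The vectors $v_{\theta,c(\theta)}$ are *allowed* and the vectors $v_{\theta,1-c(\theta)}$ are *forbidden*. For $p\in\Re^2$ and $h\in\Re$ define

$$g(p)=\max_{v\text{ forbidden}}\frac{v^Tp}{\cos\Delta},\qquad\tilde\phi(p,h)=\max\{g(p)-h,\ \tau-h,\ 0\}.$$

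Every allowed vector $v$ has $g(v)\le1$.

The element function $\phi$ of the lock is the convolution of $\tilde\phi$ with a fixed symmetric $C^\infty$ probability density, scaled to have support in the ball of radius $\tau\Delta/10$. It is convex, its gradient is $O(1)$ and its Hessian is $O(N/\tau)$. By Jensen's inequality and the Lipschitz continuity of $\tilde\phi$,

$$\tilde\phi\le\phi\le\tilde\phi+O(\tau). \tag{4.2}$$

**Lemma 4.2.** *The value and all derivatives of $\phi$ at $(p,h)$ depend on at most four hidden bits, whose keys are determined by $p$.*

*Proof.* They depend only on the values $\tilde\phi(p',h')$ with $\|p'-p\|_2\le\tau\Delta/10$. If $\|p\|_2\le\tau/4$, then $g(p')\le2\|p'\|_2\le\tau$, and no bit matters.

Otherwise the angle between $p'$ and $p$ is at most $\Delta$. The maximum defining $g(p')$ is attained by a forbidden vector nearest in angle to $p'$. That angle is at most $\frac32\Delta$, since one of the two adjacent vectors of each key is forbidden. So only vectors within angle $\frac52\Delta$ of $p$ matter. There are at most six of them, they are consecutive, and they belong to at most four keys. □

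**4.2. The problem.** Let $\mathbb F$ be the field with $q$ elements, and fix an ordered subset $\mathcal I\subset\mathbb F$ with $K$ members. A *state* is a polynomial $s$ of degree at most two over $\mathbb F$. Fix a bijection from $\mathbb F^2$ to $\{1,\dots,N\}^6$. Applied to the two nonconstant coefficients of $s$, it gives six keys $\theta_1(s),\dots,\theta_6(s)$. We use two facts.

(P1) Two different states agree at no more than two points of $\mathcal I$.

(P2) If $s$ is uniformly distributed and $i$ is fixed, then $s(i),\theta_1(s),\dots,\theta_6(s)$ are independent and uniform.

There are $q^3=2^\nu$ states, and we also identify them with the bit strings of length $\nu$. For a bit $\sigma$, let $s\ast\sigma$ be the string obtained by deleting the first bit of $s$ and appending $\sigma$.

For each layer $j=1,\dots,T$, state $s$, point $i\in\mathcal I$ and $b\in\{0,1\}^6$, there is a variable $w^j_{s,i,b}\in[0,1]$. We use the abbreviations

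$$z^j_{s,i,\sigma}=\sum_{b:\ b_1+\dots+b_6\equiv\sigma\ (\mathrm{mod}\ 2)}w^j_{s,i,b},\qquad z^j_{s,\sigma}=z^j_{s,i_1,\sigma},\qquad Z^j_s=z^j_{s,0}+z^j_{s,1},$$

where $i_1$ is the first member of $\mathcal I$. For each $e=(j,i,\alpha,r)$ with $\alpha\in\mathbb F$ and $1\le r\le6$, there is a lock with hidden bits $c_e(\cdot)$ and variables $(p_e,h_e)\in[-2,2]^3$.

Let $s_1$ be the zero string, and consider the linear equations

$$z^j_{s,i,\sigma}=z^j_{s,i',\sigma}\qquad\text{for consecutive }i,i'\in\mathcal I, \tag{4.3}$$

$$Z^1_{s_1}=1,\qquad Z^1_s=0\ \ (s\ne s_1),\qquad Z^{j+1}_{s'}=\sum_{s\ast\sigma=s'}z^j_{s,\sigma}\ \ (j<T), \tag{4.4}$$

$$(p_e,h_e)=\sum_{s:\ s(i)=\alpha}\ \sum_bw^j_{s,i,b}\,\big(v_{\theta_r(s),b_r},\,1\big),\qquad e=(j,i,\alpha,r). \tag{4.5}$$

They do not involve the hidden bits. Each scalar equation has the form $\sum_{k=1}^d\gamma_kx_k=\gamma_0$ with $|\gamma_k|\le1$. We split it into the *links*

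$$y_1=\gamma_1x_1,\qquad y_k=y_{k-1}+\gamma_kx_k\ \ (2\le k\le d),\qquad y_d=\gamma_0,$$

using new variables $y_k\in[-2,2]$. The absolute residual of an equation is at most the sum of the absolute residuals of its links.

The elements of $f$ are the locks, a term $\sqrt{\rho^2+\tau^2}$ for each link with residual $\rho$, and a term $\frac\tau2x_k^2$ for each variable. The family consists of all choices of the hidden bits.

A variable $w^j_{s,i,b}$ occurs in at most 18 scalar equations (4.5) and at most three other equations. This gives (i). The numbers of variables and of elements are both $\Theta(TKq^3)=\Theta(N^{12})$, so $R\ge n^{1/25}$ for large $\lambda$. The Hessian lies between $\tau I$ and $O(N/\tau)I$, which gives (ii).

We now choose a random member of the family. Draw independent fair bits $\sigma_1,\dots,\sigma_T$ and define the *path* by $s_{j+1}=s_j\ast\sigma_j$. For each $j$ and $i\in\mathcal I$, call the six bits

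$$b^{j,i}_r=c_{(j,i,s_j(i),r)}\big(\theta_r(s_j)\big),\qquad r=1,\dots,6,$$

a *group* of layer $j$. Different groups lie in different locks. Draw all hidden bits uniformly, subject to the condition that every group of layer $j$ has parity $\sigma_j$.

Set $w^j_{s_j,i,b^{j,i}}=1$ for all $j$ and $i$, and set the other variables $w$ to zero. Then (4.3) and (4.4) hold. By (4.5), each $(p_e,h_e)$ is either zero or $(v,1)$ with $v$ allowed. Every equation has at most two nonzero terms, so its links can be satisfied within the bounds. By (4.2),

$$f^*=O(n\tau)\le1/n. \tag{4.6}$$

**4.3. Accurate solutions reveal the path.** A single lock can magnify an error by a factor of order $N^2$. Over $T$ layers this would make the required accuracy exponentially small. Property (P1) reduces the factor to $1+1/T$ per layer, because a wrong state meets the locks of at most two of the $K$ groups.

**Lemma 4.3.** *If $x\in\Omega$ and $f(x)\le f^*+1/n$, then $s_T$ is the unique state that maximizes $Z^T_s$.*

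*Proof.* Let $V$ be the sum of the absolute residuals of all links and of the numbers $\max\{g_e(p_e)-h_e,0\}$ over all locks. By (4.2) and (4.6),

$$V\le f(x)\le\frac2n\le\frac1{6K}.$$

Adding residuals in (4.3) and in (4.4) gives, for all $j$ and $i$,

$$\sum_{s,\sigma}\big|z^j_{s,i,\sigma}-z^j_{s,\sigma}\big|\le V,\qquad\sum_sZ^j_s\le1+V. \tag{4.7}$$

Put $d_j=1+V-Z^j_{s_j}$ and $\omega_j=z^j_{s_j,1-\sigma_j}$. From (4.4), (4.7) and $w\ge0$ we obtain

$$\sum_{s\ne s_j}Z^j_s\le d_j,\qquad d_1\le2V,\qquad d_{j+1}\le d_j+\omega_j+V. \tag{4.8}$$

To bound $\omega_j$, fix $i$ and $r$, and let $e=(j,i,s_j(i),r)$. Let $\hat v$ be the forbidden vector of this lock with key $\theta_r(s_j)$. The linear function

$$\mu(p,h)=\frac{\hat v^Tp}{\cos\Delta}-h$$

is at most $g_e(p)-h$, and its coefficients have modulus at most 2. For a unit vector $v$, the number $\mu(v,1)$ is always at least $-3$. It is zero if $v$ is the allowed vector with key $\theta_r(s_j)$. If $v=\hat v$, it equals

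$$\delta=\frac1{\cos\Delta}-1\ge\frac{\Delta^2}2\ge\frac4{N^2}.$$

Let $C_i=\{s\ne s_j:\ s(i)=s_j(i)\}$. Applying $\mu$ to (4.5) gives

$$\delta\sum_{b:\ b_r\ne b^{j,i}_r}w^j_{s_j,i,b}\le3\sum_{s\in C_i}\sum_bw^j_{s,i,b}+2V_e ,$$

where $V_e$ is the part of $V$ that comes from lock $e$ and its three equations.

Every $b$ of parity $1-\sigma_j$ differs from $b^{j,i}$ in some position. Summing over $r$ and using (4.7), we therefore get

$$\delta(\omega_j-V)\le18\sum_{s\in C_i}Z^j_s+20V .$$

Now sum over $i\in\mathcal I$. By (P1) a state belongs to at most two sets $C_i$, so

$$\delta K(\omega_j-V)\le36d_j+20KV .$$

Since $\delta K\ge36T$, it follows that $\omega_j\le d_j/T+(1+5N^2)V$. Then (4.8) gives

$$d_{j+1}\le(1+1/T)\,d_j+6N^2V .$$

Because $(1+1/T)^T<3$, we conclude that $d_T\le18TN^2V=2KV\le\frac13$. Hence $Z^T_{s_T}\ge\frac23$, while the other numbers $Z^T_s$ sum to at most $\frac13$. □

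**4.4. The path cannot be found quickly.**

**Lemma 4.4.** *A deterministic method that uses $R$ extended evaluations outputs $s_T$ with probability $O(\lambda^{-6})$.*

*Proof.* By Lemma 4.2 we may suppose that in each of $R$ rounds the method reads at most four bits of each lock. The positions depend on the answers of earlier rounds.

The answers can be generated as follows. First draw $\sigma_1,\dots,\sigma_T$. Then process the requests one at a time, repeating the old answer if a bit has been read before. Answer each new request by a fresh fair coin, unless it asks for the last unread bit of a group. In that case use the parity condition. This gives the correct distribution.

In a modified experiment, the parity condition is used in round $t$ only for layers $j\le t\nu$. All other new requests receive fresh coins. Run both experiments with the same random bits. They agree unless the following event $E$ occurs in the modified one: in some round $t$, a group of a layer $j>t\nu$ is completed.

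In the modified experiment, the positions read in rounds $1,\dots,t$ depend only on the coins and on $\sigma_1,\dots,\sigma_{(t-1)\nu}$. If $j>t\nu$, then $s_j=(\sigma_{j-\nu},\dots,\sigma_{j-1})$ is uniform and independent of these positions.

Fix $j>\nu$ and $i\in\mathcal I$, and take the largest $t\le R$ with $t\nu<j$. By the end of round $t$, at most $4R$ keys of each lock have been read. By (P2), the probability that all six bits of group $(j,i)$ have been read is at most $(4R/N)^6$. Hence, by (4.1),

$$\Pr(E)\le TK\left(\frac{4R}N\right)^6\le900N^3\cdot\frac{4^6}{\lambda^6N^3}=O(\lambda^{-6}).$$

The output of the modified experiment depends only on the coins and on $\sigma_1,\dots,\sigma_{R\nu}$. Since $T-\nu>R\nu$, it equals $s_T$ with probability at most $2^{-\nu}$. So the probability of success in the true experiment is at most $\Pr(E)+2^{-\nu}$. □

*Proof of Theorem 4.1.* Parts (i) and (ii) were shown in Section 4.2. By Lemma 4.3, a point of the accuracy required in (iii) determines $s_T$. Since $R\ge n^{1/25}$, Lemma 4.4 applies to every fixed outcome of the method's own random choices. So on the random member of the family the method succeeds with probability $O(\lambda^{-6})$, which is less than $1/4$ for large $\lambda$. The same bound then holds for some fixed member. □

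The irregular sparsity pattern of these problems can be removed.

**Corollary 4.5.** *For arbitrarily large $n'$ there is a family of bound constrained problems whose variables are the $n'$ nodal values on the standard triangulation of a rectangular grid, with one convex $C^\infty$ element on each triangle. The element gradients on the box, the Hessian and its inverse are bounded by a polynomial in $n'$. Statement* (iii) *of Theorem* 4.1 *holds for this family with $(n')^{1/76}$ extended evaluations and accuracy $1/n'$.*

*Proof.* Take a problem from Theorem 4.1 and a grid with nodes $(t,i)$, $1\le i\le n+3$. Its triangles are

$$\{(t,i),(t,i+1),(t+1,i)\}\quad\text{and}\quad\{(t,i+1),(t+1,i),(t+1,i+1)\}.$$

Row 0 holds three scratch entries followed by $x\in\Omega$. All variables other than $x$ lie in $[-4,4]$.

We impose equations which say that each row copies the previous one except in one entry. That entry is replaced by a combination of itself and one neighbour, with coefficients in $\{0,\pm1\}$. Each equation lives on a triangle, provided that a left neighbour is read from the new row. Three such rows exchange two adjacent entries:

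$$(a,b)\to(a+b,b)\to(a+b,a)\to(b,a).$$

For each element of $f$ in turn, use $O(n)$ rows to copy its variables into the scratch entries. Then replace entry 2 by entry 1 in passing from some row $t$ to row $t+1$. The triangle $\{(t,2),(t,3),(t+1,2)\}$ now carries all three scratch values, and we attach the element to it. In total $n^2\le n'=O(n^3)$.

Let $W$ be the sum of the absolute residuals of the new equations. A copy or an exchange passes on its inputs with an additional error bounded by a constant times its own residuals. So each attached element receives its arguments with error $O(W)$. The attached elements therefore sum to at least $f(x)-CnW$, with an absolute constant $C$.

Put $\tau'=(n')^{-3}$. Let $F$ be the sum of the attached elements, of $Cn\sqrt{\rho^2+\tau'^2}$ for each new residual $\rho$, and of $\tau'/2$ times the square of each variable. Then $F$ has the stated derivative bounds, $F\ge f(x)$, and $F^*\le f^*+O(nn'\tau')$. Hence accuracy $1/n'$ for $F$ gives accuracy $1/n$ for $f$. One extended evaluation of $f$ simulates one of $F$, and $(n')^{1/76}\le n^{1/25}$ for large $n$. □

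The threshold between two and three internal variables is exact, but the exponents $4$, $1/25$ and $1/76$ have not been optimized. The results count evaluations only, and we report no numerical experiments. Unlike the method of [18], Algorithm 2.3 solves subproblems and needs the element values separately. We do not know whether a bound like that of Theorem 3.2 can be attained from $f$ and $\nabla f$ alone.
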